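# Computing partial minimizers of bilinear fractional programs is CLS-complete even when three sweeps suffice for every parametric problem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dinkelbach's method reduces the minimization of a ratio $A/B$ to a short sequence of parametric problems with objective $A-\lambda B$. We ask whether this reduction stays efficient when global minimizers are replaced by partial minimizers, as in the componentwise algorithm of Günther, Orzan and Precup. We construct programs with a biaffine numerator and an affine denominator on a product of two polytopes. For every $\lambda$ and every starting point, alternating minimization with vertex solutions reaches a partial minimizer of $A-\lambda B$ within three sweeps. Nevertheless, computing an $\varepsilon$-partial minimizer of $A/B$, with $\varepsilon$ given in binary, is CLS-complete, and computing an exact one at a pair of vertices is PLS-complete. We also give a 0–1 local search problem in which every linear objective allows at most four consecutive improving moves, while the ratio problem is PLS-complete. Finally, for general data with $0\le A/B\le1$ and $1\le B\le\kappa$, where $1<\kappa\le 2$, we show that the oracle complexity is of exact order $1+(\kappa-1)/\varepsilon$ for $\varepsilon\le 1/16$.

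**KEYWORDS** Fractional optimization; Dinkelbach type algorithm; partial minimizer; local search; computational complexity

**AMS SUBJECT CLASSIFICATIONS** 90C32; 90C60; 90C26; 68Q17

## 1. Introduction and preliminaries

Ratios such as throughput per unit of power or cost per unit of time serve as objectives in many models from engineering and economics (see, e.g. Shen and Yu [1], Stancu-Minasian [2]). The standard tool for them is the parametric method of Dinkelbach [3], whose strength is that few parametric problems have to be solved. Megiddo [4] and Radzik [5] turned this into general theorems that carry polynomial algorithms for linear combinatorial problems over to ratios. Hashizume et al. [6] and Correa et al. [7] did the same for approximation algorithms, and faster variants continue to appear (see Chen et al. [8]).

All these results need a global guarantee for the parametric problem. Without convexity one usually settles for a local notion of solution. Convergence theorems of this kind are due, among others, to Boţ and Csetnek [9], Boţ et al. [10], Yuan [11], Pang and Peng [12], and Günther, Orzan and Precup [13]. The last paper is our starting point.

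Let $D_1,D_2$ be nonempty sets and let $A,B:D_1\times D_2\to\mathbb R$, with $A$ bounded from below and $0<c\le B\le C$. We put $\kappa:=C/c$ and consider the problems

$$R(x,y):=\frac{A(x,y)}{B(x,y)}\longrightarrow\min_{D_1\times D_2},\tag{$P$}$$

$$F_\lambda(x,y):=A(x,y)-\lambda B(x,y)\longrightarrow\min_{D_1\times D_2}.\tag{$P_\lambda$}$$

For $\varepsilon\ge0$, a point $z=(x,y)$ is an *$\varepsilon$-partial minimizer* of a function $g$ if

$$g(z)\le g(z')+\varepsilon\quad\text{for all }z'\in N(z):=(D_1\times\{y\})\cup(\{x\}\times D_2).\tag{1}$$

For $\varepsilon=0$ it is a *partial minimizer*. A *sweep* with parameter $\lambda$ replaces $(x,y)$ by $(x',y')$, where $x'$ minimizes $F_\lambda(\cdot,y)$ and $y'$ minimizes $F_\lambda(x',\cdot)$.

The algorithm of [13] seeks a partial minimizer of $R$ by alternating sweeps with updates of $\lambda$. If $A$ and $B$ are each a sum of a function of $x$ and a function of $y$, one sweep solves $(P_\lambda)$ and the algorithm inherits the speed of Dinkelbach's method. This suggests a question. *If partial minimizers of every problem $(P_\lambda)$ are easy to find, is a partial minimizer of $(P)$ easy to find?*

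**Remark 1.1:** The classical analysis uses the sign of $\min F_\lambda$ to locate the optimal ratio. Partial minimizers provide no such sign. For $A=1+x+y-4xy$ and $B=1$ on $[0,1]^2$, both $(0,0)$ and $(1,1)$ are partial minimizers of $F_0$, with values $1$ and $-1$. This alone does not exclude some other efficient reduction.

We call $(P)$ a *bilinear fractional program* if $D_1,D_2$ are polytopes given by rational linear constraints, $A$ is biaffine (affine in each variable), $B$ is affine, and all coefficients are rational. For such programs we always choose $x'$ in a sweep to be a vertex of $D_1$; ties are otherwise broken arbitrarily. The program has the *three-sweep property* if, for every real $\lambda$ and every starting point, one of the first three sweeps with parameter $\lambda$ ends at a partial minimizer of $F_\lambda$.

Our main result, Theorem 4.6, says that this property does not make $(P)$ any easier. Computing an $\varepsilon$-partial minimizer of $R$, with $\varepsilon$ given in binary, remains CLS-complete, and computing an exact one at a pair of vertices remains PLS-complete. So the answer to the question is negative, unless all problems in CLS can be solved in polynomial time.

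Here PLS is the class of polynomial local search problems [14], and CLS is its continuous counterpart [15]. We use three known facts.

- **(F1)** Given a quadratic polynomial $q$ with integer coefficients, it is PLS-complete to find a point of $\{0,1\}^n$ at which no change of one coordinate lowers $q$ (Schäffer and Yannakakis [16]). We call such a point a *flip minimizer*.
- **(F2)** Given a rational quadratic polynomial, it is CLS-complete to find a Karush–Kuhn–Tucker point for its minimization over $[0,1]^n$ (Fearnley et al. [17]).
- **(F3)** One has $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Moreover, the following problem is in PPAD: given a rational polytope $D$, a rational polynomial map $g$ of fixed degree and $\delta>0$ in binary, find $z\in D$ with $|\mathrm{proj}_D(g(z))-z|\le\delta$ (Fearnley et al. [18]).

The closest earlier hardness result for ratios that we know is the PLS-completeness of local search for sums of many linear ratios (Prokopyev et al. [19]). It does not compare a ratio with its parametric problems. Approximate local search for linear objectives is studied by Orlin et al. [20]. We know of no earlier separation between the local problem for a single ratio and the local problems for its parametric family.

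Section 2 relates local solutions of $(P)$ and $(P_\lambda)$ and treats the local version of Megiddo's theorem. Section 3 determines how many parametric problems are needed in an oracle model. Section 4 proves the main result and ends with an example on which the componentwise algorithm takes exponentially many steps.

## 2. Relationships between local solutions of the fractional and the parametric problems

In this section and in Theorem 3.1, the feasible set may be any set $D$ with a prescribed neighbourhood $N(z)\subseteq D$ for each $z\in D$. A point satisfying the inequality in (1) is then called an *$\varepsilon$-local solution*, or a *local solution* if $\varepsilon=0$.

**Proposition 2.1:** *Let $z\in D$ and $\lambda=R(z)$.*

1° *The point $z$ is a local solution for $R$ if and only if it is one for $F_\lambda$. If it is an $\varepsilon$-local solution for $R$, then it is a $C\varepsilon$-local solution for $F_\lambda$.*

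2° *Suppose that $z$ is a local solution for $F_\mu$, where $\mu\ge\lambda$, and that $z'\in N(z)$ satisfies $R(z')<\lambda$. Then $B(z')<B(z)$ and*

$$\lambda<\frac{A(z)-A(z')}{B(z)-B(z')}\le\mu,\qquad \lambda-R(z')\le(\kappa-1)(\mu-\lambda).$$

3° *For a bilinear fractional program, put $\Phi:=B\nabla A-A\nabla B$. Then*

$$\langle\Phi(z),z'-z\rangle=B(z)B(z')\,(R(z')-R(z))\quad\text{for all }z'\in N(z).\tag{2}$$

*In particular, the partial minimizers of $R$ are exactly its stationary points on $D_1\times D_2$.*

**Proof:** Assertion 1° follows from $F_\lambda(z)=0$ and $F_\lambda(z')=B(z')(R(z')-\lambda)$.

For 2°, the affine function $\psi(t):=F_t(z')-F_t(z)$ satisfies $\psi(\lambda)<0\le\psi(\mu)$. So its slope $B(z)-B(z')$ is positive and its zero lies in $(\lambda,\mu]$. Moreover,

$$B(z')(\lambda-R(z'))=-\psi(\lambda)\le\psi(\mu)-\psi(\lambda)=(B(z)-B(z'))(\mu-\lambda),$$

and we divide by $B(z')$.

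For 3°, we have $\Phi(z)=B(z)\nabla F_\lambda(z)$, and $F_\lambda$ is affine on the segment from $z$ to $z'$. This gives (2). The last statement follows because $\Phi=B^2\nabla R$ and stationarity on a product can be tested in each factor. ■

Megiddo's theorem assumes an efficient algorithm for all linear objectives on a set of 0–1 vectors. The next result shows that even a very strong local form of this assumption leaves the ratio problem hard.

**Theorem 2.2:** *There are sets $D^{(n)}\subseteq\{0,1\}^{3n^2+1}$ with symmetric neighbourhoods, for which membership can be tested and neighbours can be listed in polynomial time, such that:*

(a) *For every linear objective, every sequence of strictly improving moves has at most four moves.*

(b) *Let $B$ be one plus the last coordinate. Given $n$ and a linear function $A$ with integer coefficients, finding a local solution for $A/B$ is PLS-complete.*

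**Proof:** For $u\in\{0,1\}^n$ put $\hat u:=(u_iu_j)_{i,j}\in\{0,1\}^{n^2}$. For each edge $e=\{u,u'\}$ of the cube, with $u\le u'$, put $w_e:=(\hat u,\hat u',1)$ and form the chain

$$(\hat u,0),\quad(\hat u,w_e),\quad(\hat u',w_e),\quad(\hat u',0).\tag{3}$$

Let $D^{(n)}$ consist of the points of all these chains. Two points are neighbours if they are consecutive in a chain. The two inner points of a chain belong to no other chain.

(a) A strictly improving sequence never turns back. So one of its first three points is an end of a chain, and if there are five moves, the three moves after that point traverse a whole chain. The first of these adds $(0,w_e)$ and the third subtracts it. They cannot both lower a linear function.

(b) Membership in PLS is clear, since $2A/B$ is integer valued. Let $q$ be as in (F1), with $q(0)=0$. Every flip minimizer of $2q(u)+\sum_iu_i$ is a flip minimizer of $q$, so we may assume that $q$ takes different values at the two ends of every edge. Write $q(u)=\langle H,\hat u\rangle$ and define

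$$A(z^1,z^2,z^3,b):=\langle H,2z^1+z^2+z^3\rangle,\qquad B:=1+b.$$

Along (3), the ratio takes the values

$$2q(u),\quad\frac{3q(u)+q(u')}2,\quad\frac{q(u)+3q(u')}2,\quad2q(u').$$

These are strictly monotone. Hence the local solutions for $A/B$ are exactly the points $(\hat u,0)$ for which $u$ is a flip minimizer of $q$. ■

## 3. Dinkelbach type algorithms

A *parametric solver* is any procedure that, given $\lambda$ and $z$, returns a local solution $z'$ for $F_\lambda$ with $F_\lambda(z')\le F_\lambda(z)$. We consider two algorithms.

**Algorithm 3.1 (Dinkelbach algorithm with a parametric solver):**

*Step 0.* Choose a feasible point $z_0$ and put $\lambda_0:=R(z_0)$.

*Step $k\ge1$.* Let $z_k$ be the output of the solver for $(\lambda_{k-1},z_{k-1})$, and put $\lambda_k:=R(z_k)$.

**Algorithm 3.2 (Componentwise Dinkelbach algorithm [13]):**

*Step 0.* Choose $z_0\in D_1\times D_2$ and put $\lambda_0:=R(z_0)$.

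*Step $k\ge1$.* Obtain $z_k$ from $z_{k-1}$ by one sweep with parameter $\lambda_{k-1}$, and put $\lambda_k:=R(z_k)$.

We first record what remains true of the classical reduction.

**Theorem 3.1:** *The following hold for Algorithm 3.1.*

(a) *Suppose that the quotients $(A(z)-A(z'))/(B(z)-B(z'))$, where $z'\in N(z)$ and $B(z')\ne B(z)$, take at most $\sigma$ values. Then one of $z_1,\dots,z_{\sigma+1}$ is a local solution for $R$.*

(b) *Let $\varepsilon>0$. If $(\kappa-1)(\lambda_{k-1}-\lambda_k)\le\varepsilon$, then $z_k$ is an $\varepsilon$-local solution for $R$. This happens for some $k\le1+(\kappa-1)(\lambda_0-\inf R)/\varepsilon$.*

**Proof:** Since $F_{\lambda_{k-1}}(z_k)\le F_{\lambda_{k-1}}(z_{k-1})=0$, we have $\lambda_k\le\lambda_{k-1}$. We apply Proposition 2.1, 2°, with $z=z_k$ and $\mu=\lambda_{k-1}$.

If $z_k$ is not a local solution for $R$, then one of the quotients lies in $(\lambda_k,\lambda_{k-1}]$. These intervals are disjoint, which gives (a). The last inequality in 2° gives the first part of (b). The second part follows because the differences $\lambda_{k-1}-\lambda_k$ sum to at most $\lambda_0-\inf R$. ■

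**Remark 3.1:** If $A,B$ are affine, $D\subseteq\{0,1\}^n$ and each move changes at most $j$ coordinates, then one can take $\sigma=(2n+1)^j$. So the local version of Megiddo's theorem does hold for exchange neighbourhoods of fixed size. Theorem 2.2 concerns moves of unbounded size.

The bound in (b) is exponential in the number of digits of $\varepsilon$. We now show that no other way of choosing parameters and starting points improves its order. A *query* is one of the following:

- an evaluation of $A$ and $B$ at a point;
- an exact minimization of some $F_\lambda$ in one variable, the other being fixed;
- a call of the parametric solver.

The algorithm chooses the parameters and the points freely, and learns about $A,B$ only through queries. The proof hides a path, an idea that goes back to Aldous [21]. The new ingredient is an oscillating denominator, which stops the solver from following the path.

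**Theorem 3.2:** *Let $1<\kappa\le2$ and $0<\varepsilon\le1/16$. There are finite sets $D_1,D_2$ and a random choice of $A$, $B$ and a parametric solver, with $1\le B\le\kappa$ and $0\le R\le1$, such that the following holds. Every randomized algorithm making at most $(\kappa-1)/(24\varepsilon)$ queries returns an $\varepsilon$-partial minimizer of $R$ with probability less than $1/100$.*

**Proof:** Put $h:=2\varepsilon$ and $T:=2\lfloor1/(4\varepsilon)\rfloor$. Let $D_1,D_2$ be disjoint sets of $M$ elements each, and regard points of the product as unordered pairs. Choose distinct elements $a_1,\dots,a_T$ uniformly at random, with $a_t\in D_1$ for odd $t$ and $a_t\in D_2$ for even $t$. Put $e_t:=\{a_{t-1},a_t\}$ for $2\le t\le T$.

Define $R(e_t):=1-th$. Let $R:=1-h$ at the other pairs containing $a_1$, and $R:=1$ at all remaining pairs. Let $B(e_t):=\kappa$ for odd $t$, let $B:=1$ elsewhere, and put $A:=RB$. Every pair other than $e_T$ has a neighbour at which $R$ is smaller by at least $h$. So $e_T$ is the only $\varepsilon$-partial minimizer.

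*The answers to queries.* A best partner of an element $a$ is an element $a'$ of the other set that minimizes $F_\lambda(\{a,a'\})$. If $a$ is off the path, then $a_1$ or $a_2$ is a best partner, and we select it. The best partner of $a_1$ is $a_2$. For $t\ge2$, the element $a_t$ belongs to a pair $e_s$ with $s$ even, and this pair is better than every pair with $R=1$. Hence the best partners of $a_t$ lie among $a_1,a_{t-1},a_{t+1}$. We select the one of least index. This index depends only on $t$ and $\lambda$.

Called at $(x,y)$, the solver puts $b_0:=y$ and lets $b_{i+1}$ be the selected partner of $b_i$. The values $F_\lambda(\{b_i,b_{i+1}\})$ are nonincreasing and at most $F_\lambda(x,y)$. The solver returns the first of these pairs whose successor has the same value. That pair is a partial minimizer of $F_\lambda$.

*The progress made by one query.* Let $j\ge2$, and suppose that a query involves no $a_t$ with $t>j$. Suppose that an index $j'>j$ is reached while it is answered. Then every step from $a_t$ to $a_{t+1}$ with $j\le t<j'$ is taken, and this step requires $F_\lambda(e_{t+1})\le F_\lambda(e_t)$. For odd $t$ with $j<t<j'$, the number $\delta:=R(e_t)-\lambda$ therefore satisfies

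$$\delta-h\le\kappa\delta\le\delta+h,\qquad\text{that is,}\qquad|\delta|\le\frac h{\kappa-1}.$$

The values $R(e_t)$ for odd $t$ are spaced $2h$ apart, so at most $1+1/(\kappa-1)$ odd indices qualify. There are at least $(j'-j-2)/2$ odd integers strictly between $j$ and $j'$. Hence

$$j'-j\le4+\frac2{\kappa-1}\le\frac6{\kappa-1}.\tag{4}$$

*The probability of success.* Consider a simulated run. At the start we reveal $a_1,a_2$. Each query is answered as if its unrevealed elements were off the path, and we then reveal the path up to the largest index reached. Call a query, or the final output, *lucky* if it contains an unrevealed element of the path. The simulated and the real run agree up to the first lucky query.

Given the revealed elements and the random bits of the algorithm, each later $a_t$ is uniform on at least $M-T$ elements. There are fewer than $T$ queries. So a lucky query or output occurs with probability at most $T^2/(M-T)$, which is less than $1/100$ for large $M$.

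By (4), the largest revealed index is at most $2+1/(4\varepsilon)\le1/(2\varepsilon)-2<T$. Without luck, the output is therefore not $e_T$. ■

Theorems 3.1(b) and 3.2 show that, on this class, Algorithm 3.1 is optimal up to an absolute constant.

## 4. Complexity of computing partial minimizers

We now turn to bilinear fractional programs, where the algorithm sees all the data. We first prove hardness without the three-sweep property. We then embed an arbitrary biaffine problem into a fractional program that has the property.

The first step uses known devices: duplication of the variables of a quadratic program (Konno [22]) and approximation of a square by repeated folding (compare Ben-Tal and Nemirovski [23], Yarotsky [24]).

**Proposition 4.1:** *Consider a rational biaffine function $f_0$ on a product $U\times V$ of rational polytopes.*

(a) *Finding an $\varepsilon_0$-partial minimizer of $f_0$, with $\varepsilon_0>0$ given in binary, is CLS-hard.*

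(b) *Finding a $\frac12$-partial minimizer of $f_0$ that is a pair of vertices is PLS-hard.*

**Proof:** (a) Let $q(\xi)=\frac12\langle H\xi,\xi\rangle+\langle h,\xi\rangle$, with $H$ symmetric, be an instance of (F2). Put

$$\Gamma(\xi):=\max_{w\in[0,1]^n}\langle\nabla q(\xi),\xi-w\rangle.$$

It suffices to find $\xi\in[0,1]^n$ with $\Gamma(\xi)\le\delta^2$, for a suitable $\delta>0$ of polynomial bit size. Indeed, each index $i$ then satisfies one of the conditions

$$|\partial_iq(\xi)|\le\delta;\qquad\partial_iq(\xi)\ge0,\ \xi_i\le\delta;\qquad\partial_iq(\xi)\le0,\ \xi_i\ge1-\delta.$$

Fix one valid condition for each $i$, and minimize $\delta\ge0$ over $(\xi,\delta)$ subject to these conditions and $\xi\in[0,1]^n$. The value of this linear program has polynomial bit size, uniformly in the choice of conditions. So the value is zero if the original $\delta$ was small enough, and an optimal $\xi$ is a Karush–Kuhn–Tucker point.

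Take an integer $L\ge\max\{1,\|H\|\}$ and define on $[0,1]^n\times[0,1]^n$

$$g(\xi,\zeta):=\langle H\xi,\zeta\rangle+\langle h,\xi+\zeta\rangle+L|\xi-\zeta|^2.\tag{5}$$

Let $(\xi,\zeta)$ be a $\tau^2$-partial minimizer of $g$, where $0<\tau\le1$, and put $\tau':=\tau(1+Ln)$. Comparing $\xi$ with $\xi+\tau(w-\xi)$, and arguing in the same way for $\zeta$, we get

$$\langle\nabla_\xi g,\xi-w\rangle\le\tau',\qquad\langle\nabla_\zeta g,\zeta-w'\rangle\le\tau'\qquad(w,w'\in[0,1]^n).$$

Adding these for $w=\zeta$ and $w'=\xi$ gives

$$4L|\xi-\zeta|^2-\langle H(\xi-\zeta),\xi-\zeta\rangle\le2\tau',$$

so $|\xi-\zeta|^2\le\tau'$. Since $|\nabla q(\xi)-\nabla_\xi g|\le3L|\xi-\zeta|$, we obtain $\Gamma(\xi)\le\tau'+3L\sqrt{n\tau'}$. This is at most $\delta^2$ for some $\tau$ of polynomial bit size.

It remains to remove the squares $\xi_i^2,\zeta_i^2$ from $g$. Let

$$W_m:=\{(t_0,\dots,t_m)\in[0,1]^{m+1}:\ t_{j+1}\ge|2t_j-1|\text{ for }j<m\},\qquad\ell(t):=\sum_{j=0}^{m-1}4^{-j}\Big(t_j-\frac14\Big).$$

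On $W_m$ we have $t_j^2\le t_j-\frac14+\frac14t_{j+1}^2$, with equality if $t_{j+1}=|2t_j-1|$. Therefore $\ell(t)\ge t_0^2-4^{-m}$ on $W_m$, and every $t_0\in[0,1]$ extends to some $t\in W_m$ with $\ell(t)\le t_0^2$.

Take $U=V=W_m^n$. Regard each $\xi_i$ and each $\zeta_i$ as the coordinate $t_0$ of its own copy of $W_m$, and replace its square in (5) by $\ell(t)$. The resulting function $f_0$ is biaffine. By the two bounds on $\ell$,

$$u\text{ minimizes }f_0(\cdot,v)\text{ up to }\varepsilon_0\ \Longrightarrow\ \xi\text{ minimizes }g(\cdot,\zeta)\text{ up to }\varepsilon_0+Ln4^{-m},\tag{6}$$

and likewise in the other variable. We choose $\varepsilon_0$ and $m$ with $\varepsilon_0+Ln4^{-m}\le\tau^2$.

(b) Let $q$ be a multilinear instance of (F1). Write $v^{(i)}$ for $v$ with $v_i$ replaced by $1-v_i$. In each quadratic monomial of $3q(v)+q(v^{(i)})$, replace one variable $v_j$ with $j\ne i$ by a new variable $\xi_j$. Then add $L\sum_{j\ne i}(\xi_j+v_j-2\xi_jv_j)$. This gives a biaffine function $g_i(\xi,v)$.

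At 0–1 points, $g_i(\xi,v)=3q(v)+q(v^{(i)})$ whenever $\xi$ and $v$ agree outside the coordinate $i$. We choose the integer $L$, of polynomial bit size, so large that at all other 0–1 points $g_i$ exceeds $4\max_{\{0,1\}^n}|q|$. Put $V:=[0,1]^n$ and

$$U:=\Big\{(t_i,w^i)_{i=1}^n:\ \sum_it_i=1,\ \ 0\le w^i_j\le t_i\text{ for }1\le i,j\le n\Big\}.$$

The vertices of $U$ correspond to the pairs $(i,\xi)$ with $\xi\in\{0,1\}^n$, through $t_i=1$ and $w^i=\xi$. The expression $\sum_it_i\,g_i(w^i/t_i,v)$ defines a biaffine function $f_0$ with integer coefficients, equal to $g_i(\xi,v)$ at such a vertex.

Let $((i,\xi),v)$ be a pair of vertices that is a $\frac12$-partial minimizer. By integrality, no change of one of the two vertices lowers $f_0$. Comparison with $((j,v),v)$ shows that $\xi$ and $v$ agree outside $i$, and that $q(v^{(i)})\le q(v^{(j)})$ for all $j$. Comparison with $((i,\xi),v^{(i)})$ gives $q(v)\le q(v^{(i)})$. Thus $v$ is a flip minimizer. ■

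For the embedding, write

$$V=\{v:\ s_j(v)\ge0,\ j=1,\dots,d\},$$

where the $s_j$ are affine with integer coefficients, and put $s:=(s_1,\dots,s_d)$. We need a biaffine function $f$ and a number $\gamma\in(0,1]$ with the following properties.

**(H1)** $|f|\le1$ on $U\times V$.

**(H2)** $|f(u,v)-f(u,v')|\ge\gamma$ whenever $u$ is a vertex of $U$ and $v\ne v'$ are vertices of $V$.

**(H3)** For vertices $v,v'$ of $V$ and $p\in\{0,1\}^d$, each of the numbers $s_j(v)$ and $|\langle p,s(v)-s(v')\rangle|$ is zero or at least $\gamma$.

**Lemma 4.2:** *From $f_0$, $U$, $V$ and $\varepsilon_0>0$ one can compute in polynomial time $f$ and $\gamma$ satisfying (H1)–(H3), such that for all $w,w'\in U\times V$*

$$f(w)\le f(w')+\gamma\ \Longrightarrow\ f_0(w)\le f_0(w')+\varepsilon_0.\tag{7}$$

**Proof:** After multiplying $f_0$ and $\varepsilon_0$ by the same small factor, we may assume that $|f_0|\le\frac12$ and $\varepsilon_0\le1$. Cramer's rule gives an integer $\Delta$ of polynomial bit size such that the coordinates of each vertex of $U$ or $V$ have modulus at most $\Delta$ and a common denominator at most $\Delta$. Let $M$ be a common denominator of the coefficients of $f_0$. Then distinct values of $f_0$ at pairs of vertices differ by at least $1/(M\Delta^4)$.

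Put $\tau:=\varepsilon_0/(8M\Delta^5)$ and $f:=f_0+\sum_{i\ge1}\tau^iv_i$. The added term has modulus at most $\varepsilon_0/(4M\Delta^4)$. So (H1) holds, and distinct values at pairs of vertices remain distinct.

If two vertices of $V$ first differ in coordinate $i$, the added term separates them by at least $\tau^i\Delta^{-2}-4\Delta\tau^{i+1}>0$. Hence $f(u,v)\ne f(u,v')$ in the situation of (H2). Let $M'$ be a common denominator of the coefficients of $f$. Then $\gamma:=\min\{\varepsilon_0/2,\,1/(M'\Delta^4)\}$ satisfies (H2), (H3) and (7). ■

The embedding works as follows. A variable $r$ records the value

$$\varphi(v):=\min_{u\in U}f(u,v).$$

Two variables $b_+,b_-$ in the denominator detect whether $\lambda$ is far from $r$. If it is, they switch on penalties that hold $v$ at its current vertex. A fixed $\lambda$ cannot stay close to $r$ while $r$ decreases, so every parametric problem soon comes to rest. At a partial minimizer of the ratio, however, $\lambda$ is automatically close to $r$, and the penalties are off. The use of small terms to steer variables on which the large terms are indifferent is borrowed from PLS reductions (Krentel [25], Schäffer and Yannakakis [16]).

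Write $U=\{u:Eu\ge e\}$ and $f(u,v)=\langle u,a(v)\rangle+a_0(v)$, with $a,a_0$ affine. By linear programming duality,

$$\varphi(v)=\max\{\langle e,\pi\rangle+a_0(v):\ \pi\ge0,\ E^{\mathsf T}\pi=a(v)\}.$$

The maximum is attained at a basic solution. By Cramer's rule, its coordinates are bounded by a computable number $\Pi$ of polynomial bit size, independent of $v\in V$. Define

$$D_2:=\{y=(v,\pi,r):\ v\in V,\ \ 0\le\pi_i\le\Pi,\ \ E^{\mathsf T}\pi=a(v),\ \ -1\le r\le\langle e,\pi\rangle+a_0(v)\}.$$

The projection of $D_2$ on the variables $(v,r)$ is the set $\{v\in V,\ -1\le r\le\varphi(v)\}$. In particular $|r|\le1$. Next define

$$Z:=\{(b_+,b_-,p):\ b_\pm\ge0,\ \ 0\le p_j\le b_++b_-\le1\ \ (j=1,\dots,d)\},\qquad D_1:=U\times Z,$$

and write $x=(u,b_+,b_-,p)$. The polytope $Z$ is a pyramid. Its vertices are the origin and the 0–1 points with $b_++b_-=1$.

We fix the constants

$$K:=\frac3\gamma,\qquad\theta:=\frac\gamma4,\qquad\beta:=\frac\theta{16},\qquad\nu:=\frac{\beta\theta}{4d},$$

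and define the bilinear fractional program

$$\begin{aligned}A(x,y)&:=f(u,v)-2\beta r+\sum_{j=1}^dp_j\big(Ks_j(v)-\nu\big)+\beta b_+(\theta+r)+\beta b_-(\theta-r),\\ B(x,y)&:=1+\beta(b_+-b_-).\end{aligned}\tag{8}$$

Since $\beta\le1/64$, we have $\frac12\le B\le2$. Neither function depends on $\pi$. The parametric objective is

$$F_\lambda=f(u,v)-\lambda-2\beta r+\Lambda,$$

where

$$\Lambda:=\sum_{j=1}^dp_j\big(Ks_j(v)-\nu\big)+\beta b_+(\theta+r-\lambda)+\beta b_-(\theta-r+\lambda).\tag{9}$$

For fixed $x$, it has the form

$$F_\lambda(x,y)=G(v)-\mu r+\text{const},\qquad G(v):=f(u,v)+K\langle p,s(v)\rangle,\qquad\beta\le\mu\le3\beta.\tag{10}$$

We call $y\in D_2$ *regular* if $v$ is a vertex of $V$ and $r=\varphi(v)$.

**Lemma 4.3:** *Assume (H1)–(H3) and let $\lambda\in\mathbb R$.*

(a) *If $x$ is a vertex of $D_1$, then $G$ has a unique minimizer $v^*$ on $V$, and every minimizer of $F_\lambda(x,\cdot)$ is regular, with $v=v^*$.*

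(b) *Suppose that a sweep starts from a regular $y$ and ends at $(x',y')$. Then $f(u',v)=\varphi(v)$. If $v'\ne v$, then $|r-\lambda|\le\theta$, the point $v'$ minimizes $f(u',\cdot)$, and $r'\le r-\gamma$.*

**Proof:** (a) Here $u$ is a vertex of $U$ and $p\in\{0,1\}^d$. Consider two distinct vertices of $V$. If $\langle p,s(\cdot)\rangle$ agrees at them, the values of $G$ differ by at least $\gamma$, by (H2). Otherwise they differ by at least $K\gamma-2=1\ge\gamma$, by (H1) and (H3). Hence $G$ has a unique minimizer $v^*$, which is a vertex.

Since $\mu>0$, every minimizer of (10) has $r=\varphi(v)$. Write $v\in V$ as a convex combination of vertices, with weight $1-\alpha$ on $v^*$. Then $G(v)-G(v^*)\ge\alpha\gamma$. By (H1), $|f(\cdot,v)-f(\cdot,v^*)|\le2\alpha$ on $U$, so $|\varphi(v)-\varphi(v^*)|\le2\alpha$. Thus

$$\big(G(v)-\mu\varphi(v)\big)-\big(G(v^*)-\mu\varphi(v^*)\big)\ge\alpha(\gamma-6\beta),$$

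which is positive if $v\ne v^*$.

(b) Minimization over $D_1=U\times Z$ splits into minimizing $f(\cdot,v)$ over $U$ and $\Lambda$ over $Z$. This gives $f(u',v)=\varphi(v)$. There are two cases for the chosen vertex of $Z$.

Suppose that $b'_++b'_-=1$. The coefficient of $p_j$ in (9) is $-\nu<0$ if $s_j(v)=0$, and at least $3-\nu>0$ otherwise. So $p'$ is the indicator vector of the constraints active at $v$. At any other vertex $\tilde v$, one of these constraints has slack at least $\gamma$. For the function $G$ belonging to $x'$, this gives $G(\tilde v)\ge-1+K\gamma=2>G(v)$. By (a), $v'=v$.

So if $v'\ne v$, the chosen vertex of $Z$ is the origin, and $\Lambda\ge0$ on $Z$. Testing this at $(1,0,0)$ and $(0,1,0)$ gives $|r-\lambda|\le\theta$. Moreover $G=f(u',\cdot)$, so $v'$ minimizes $f(u',\cdot)$. By (a) and (H2),

$$r'=\varphi(v')\le f(u',v')\le f(u',v)-\gamma=r-\gamma.\qquad■$$

**Proposition 4.4:** *Under (H1)–(H3), the program (8) has the three-sweep property.*

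**Proof:** Let $(x_k,y_k)$, $k=1,2,3$, be produced by three sweeps with parameter $\lambda$, and let $v_k,r_k$ be the components of $y_k$. By Lemma 4.3(a), each $y_k$ is regular.

Suppose that $v_2\ne v_1$ and $v_3\ne v_2$. Lemma 4.3(b) gives $|r_1-\lambda|\le\theta$, $|r_2-\lambda|\le\theta$ and $r_2\le r_1-\gamma$. This contradicts $2\theta<\gamma$.

Hence $v_k=v_{k-1}$, and so $r_k=r_{k-1}$, for $k=2$ or $k=3$. Then $F_\lambda(\cdot,y_k)=F_\lambda(\cdot,y_{k-1})$, and $x_k$ minimizes this function. Since $y_k$ minimizes $F_\lambda(x_k,\cdot)$, the point $(x_k,y_k)$ is a partial minimizer. ■

Next we show that the ratio has no partial minimizers, at vertices or elsewhere, other than those that solve the original problem. Let $S\ge1$ be an integer upper bound for $\sum_js_j$ on $V$, of polynomial bit size, and put

$$\omega:=\frac{\beta\theta^2}{16KS}.$$

**Proposition 4.5:** *Under (H1)–(H3), if $(x,y)$ is an $\frac\omega2$-partial minimizer of $A/B$, then $(u,v)$ is a $\gamma$-partial minimizer of $f$.*

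**Proof:** Put $\lambda:=R(x,y)$, $t:=b_++b_-$ and $\Sigma:=\sum_jp_j(Ks_j(v)-\nu)$. By Proposition 2.1, 1°, no change of $x$ alone or of $y$ alone lowers $F_\lambda$ by more than $\omega$. We apply this to three changes: replacing $u$ by a minimizer of $f(\cdot,v)$; raising $r$ to $\varphi(v)$, with a suitable $\pi$; and replacing $p$ by $0$. They give the upper bounds in

$$0\le f(u,v)-\varphi(v)\le\omega,\qquad0\le\varphi(v)-r\le\frac\omega\beta,\qquad-d\nu\le\Sigma\le\omega.\tag{11}$$

The lower bounds hold at every feasible point. The first estimate is already the required inequality in the variable $u$.

The equation $F_\lambda(x,y)=0$ can be written as

$$B(x,y)(\lambda-r)=\big(f(u,v)-r\big)-2\beta r+\Sigma+\beta\theta t.$$

We have $\omega\le\beta\theta/16$, $d\nu=\beta\theta/4$ and $\beta=\theta/16\le1/64$. By (11), the right side has modulus at most

$$\theta\Big(\frac1{1024}+\frac1{16}+\frac18+\frac1{256}+\frac1{64}\Big)<\frac\theta4.$$

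Hence $|\lambda-r|\le\theta/2$. Since $0\le p_j\le t$ and $s_j(v)\ge0$, formula (9) yields

$$\Lambda\ge t\Big(\frac{\beta\theta}2-d\nu\Big)=\frac{t\beta\theta}4.$$

On the other hand, replacing $(b_+,b_-,p)$ by the origin shows that $\Lambda\le\omega$. Therefore $t\le\theta/(4KS)$.

Finally, let $v'\in V$ and choose any $y'=(v',\pi',r')\in D_2$. By (10),

$$-\omega\le F_\lambda(x,y')-F_\lambda(x,y)\le f(u,v')-f(u,v)+KtS+6\beta.$$

Thus $f(u,v)-f(u,v')\le\omega+\theta/4+3\theta/8<\gamma$. ■

We can now prove the main result.

**Theorem 4.6:** *Consider the following problems for a bilinear fractional program.*

(a) *Given $\varepsilon>0$ in binary, find an $\varepsilon$-partial minimizer of $A/B$.*

(b) *Find a partial minimizer of $A/B$ that is a pair of vertices.*

*Problem (a) is CLS-complete and problem (b) is PLS-complete. Both hardness statements hold for programs that have the three-sweep property and satisfy $A\ge0$ and $\frac12\le B\le2$, with $B$ depending on only two coordinates of $x$.*

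**Proof:** *Hardness.* Take an instance from Proposition 4.1, with $\varepsilon_0=\frac12$ in case (b). Apply Lemma 4.2 and form the program (8). This takes polynomial time, and the program has the three-sweep property by Proposition 4.4.

By Proposition 4.5 and (7), every $\frac\omega2$-partial minimizer of $A/B$ gives an $\varepsilon_0$-partial minimizer $(u,v)$ of $f_0$. So (a) is CLS-hard.

If $(x,y)$ solves (b), then $u$ is a vertex of $U$. Moreover $y$ minimizes $F_\lambda(x,\cdot)$ for $\lambda=R(x,y)$, so $v$ is a vertex of $V$ by Lemma 4.3(a). Hence (b) is PLS-hard.

In (8) we have $A\ge-2$. Replacing $A$ by $A+4B$ makes the numerator nonnegative and merely shifts $R$ and $\lambda$ by $4$.

*Membership.* At a pair of vertices $(x,y)$, put $\lambda:=R(x,y)$ and compute vertex minimizers of $F_\lambda(\cdot,y)$ and $F_\lambda(x,\cdot)$. Either both minima are zero, and $(x,y)$ is a partial minimizer of $R$, or we obtain a pair of vertices with a smaller ratio. The values of $R$ at pairs of vertices have polynomial bit size, so scaling and rounding turn them into an integer potential. Thus (b), and with it (a), is in PLS.

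Let $D:=D_1\times D_2$. By (F3), finding $z\in D$ with $|\mathrm{proj}_D(z-\Phi(z))-z|\le\delta$ is in PPAD. The variational inequality for the projection gives

$$\langle\Phi(z),z'-z\rangle\ge-\delta\big(\operatorname{diam}D+|\Phi(z)|\big)\quad\text{for all }z'\in D.$$

By (2), such a point is an $\varepsilon$-partial minimizer for a suitable $\delta$ of polynomial bit size. So (a) lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$. ■

**Remark 4.1:** Under the three-sweep property, a fixed number of linear programs provides a parametric solver. Suppose that some algorithm solved (a) in polynomial time when given an arbitrary parametric solver as a subroutine. Then every problem in CLS would be solvable in polynomial time. This covers bisection, Newton type updates and Megiddo's parametric search, with any choice of starting points.

**Remark 4.2:** The hard programs belong to the convex-concave framework of [13, Remark 3.4]. They do not conflict with the convergence theorem of [13], which assumes contraction conditions on the whole space. The three-sweep property concerns partial minimizers only: a polynomial algorithm for global minimizers of $F_\lambda$ would solve (a) by bisection. It is also essential that $\varepsilon$ be given in binary, in view of Theorem 3.1(b).

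We end with a lower bound that needs no assumption from complexity theory.

**Example 4.7:** Let $k\ge2$ and $\delta:=2^{-k}$. Consider the one-dimensional case

$$g(\xi,\zeta)=(\xi-\zeta)^2-4\delta(\xi+\zeta)$$

of (5). Form $f_0$ with $m=k+1$, apply Lemma 4.2 with $\varepsilon_0=\delta^2/2$, and construct (8). This program has $O(k)$ variables and constraints, bit size polynomial in $k$, and the three-sweep property. Start from any point whose second component is regular and has $\zeta=0$.

The minimizer of $g(\cdot,\zeta)$ on $[0,1]$ is $\min\{1,\zeta+2\delta\}$. By strong convexity, any point that is optimal up to $\delta^2$ lies within $\delta$ of it. The same holds in the other variable. This has two consequences.

First, a sweep with any parameter raises $\zeta$ by at most $6\delta$. Indeed, by Lemma 4.3 it preserves regularity, and it either leaves $v$ unchanged or performs two exact partial minimizations of $f$. By (7) and (6), each of these is optimal for $g$ up to $\delta^2$.

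Second, every partial minimizer of $A/B$ has $\zeta>1-2\delta$. By Proposition 4.5, (7) and (6), it gives a $\delta^2$-partial minimizer $(\xi,\zeta)$ of $g$. If both coordinates were at most $1-2\delta$, we would have $\xi\ge\zeta+\delta$ and $\zeta\ge\xi+\delta$, which is impossible. And if $\xi>1-2\delta$, then $\zeta\ge1-\delta$.

Thus, however the parameters are chosen, at least $(2^k-2)/6$ sweeps are needed to reach a partial minimizer of $A/B$ from this starting point. In particular, Algorithm 3.2 needs that many iterations, although three sweeps suffice for each of its parametric problems.
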